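\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\hull}[1]{\langle #1\rangle}

\begin{document}
\title{Pricing at the Point of Collapse\\ in a Three-Dimensional Market with Bandwagon Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The demand for a bandwagon good may collapse at a critical price. In the mean field model of Gordon, Nadal, Phan and Semeshenko, a monopolist who targets the high demand posts a price close to this value but strictly below it, because the slope of the demand diverges there. We ask whether this safety margin survives when social influence is local, and show that it can vanish. We construct a periodic three-dimensional network with reciprocal weighted links of finite range. For Gaussian, logistic and other regular distributions of the willingness to pay, and for strong enough social influence, the demand in the largest Nash equilibrium jumps from nearly $1$ to nearly $0$, while its slope stays small all the way to the jump. Over a wide range of the mean willingness to pay, the profit is then maximal {\it exactly} at the critical price. In physical terms, this is a finite range Random Field Ising Model whose zero temperature hysteresis loop is discontinuous with a bounded susceptibility. The network is designed for the purpose, and the proof does not cover the nearest neighbour cubic lattice.
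\end{abstract}

\section{Introduction}
\label{sec:introduction}

When a good is more attractive the more people buy it, a large clientele can sustain itself and then disappear abruptly \cite{Schelling,GranovetterSoong}. Becker \cite{Becker} invoked this fragility to explain why successful restaurants do not raise their prices. A standard model gives each customer a random idiosyncratic willingness to pay (IWP), plus a term proportional to the fraction of buyers. It is equivalent to a mean field Random Field Ising Model (RFIM) at zero temperature \cite{NPGV}.

Gordon, Nadal, Phan and Semeshenko \cite{GNPS} solved the monopolist's problem for this model, with a smooth unimodal IWP distribution on the whole real line. They found a {\it curse of coordination}: for a large range of parameters, the optimal price relies on a high demand equilibrium and lies just below the price at which that equilibrium ceases to exist. They also showed that the two prices never coincide. The slope of the demand is infinite at the critical price, so that the seller gains by stepping back from it. Profit maximization thus leaves a margin of safety, however thin.

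Is this margin a general property of bandwagon goods, or is it due to everybody interacting with everybody? There is a large literature on coordination in networks \cite{Morris,Peski} and on pricing with local externalities \cite{CBO}, but we have not found this question in it. To show that the margin can vanish, one needs a demand curve which has a jump {\it and} a finite slope just before the jump.

In physics the high demand curve is a branch of the hysteresis loop of the RFIM \cite{Sethna93}, and its end point is called the spinodal. On the complete graph and on Bethe lattices the susceptibility diverges there \cite{Sethna93,DSS}. Nandi, Biroli and Tarjus \cite{NBT} argued, from a droplet picture and simulations, that in finite dimension the jump is triggered by rare large droplets and the susceptibility stays finite; see also \cite{MullerSilva}. Much less has been proved. Ding, Yang and Zhuang \cite{DYZ} showed that on the square and cubic lattices, with weak Gaussian disorder, most spins flip in a narrow range of the field, but left open whether they flip simultaneously. Discontinuous transitions are known in jamming percolation \cite{TB}, where the critical point is that of oriented percolation and no site is a permanent obstacle. An unbounded IWP produces both customers who never buy and customers who always do, as in polluted bootstrap percolation \cite{GH}, and no such description of the critical point is available.

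In this paper we construct a periodic network in three dimensions on which the scenario of \cite{NBT} can be established. For strong social influence, the demand has a jump, and any number of its derivatives, fixed before the network is chosen, stay small up to the jump (Theorem~\ref{th:demand}). To our knowledge, neither the jump nor the finite susceptibility at the spinodal had been proved for the hysteresis loop of a finite range Gaussian RFIM in finite dimension. We deduce that, for a wide range of the mean IWP, the optimal price equals the critical price (Theorem~\ref{th:price}). No mean field model with finitely many groups and a positive continuous IWP density behaves in this way (Proposition~\ref{pr:mf}).

Section~\ref{sec:customers} presents the network and its demand curve, and Section~\ref{sec:supply} solves the seller's problem. Section~\ref{sec:discussion} discusses the consequences and Section~\ref{sec:conclusion} concludes. The proof of Theorem~\ref{th:demand} occupies the Appendix.

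\section{Customers under local influence}
\label{sec:customers}

\subsection{The Demand}
We use the normalized variables of \cite{GNPS}. Prices are measured net of the constant unit cost, in units of the standard deviation of the IWP. Customer $i$ has IWP $h+x_i$, where the $x_i$ are independent, with a density $f$ of mean $0$ and variance $1$. We call $f$ {\it regular} if it is smooth and positive on $\mathbb R$ and
\begin{equation}
\label{eq:regular}
\int \frac{f^{(l)}(x)^2}{f(x)}\,dx<\infty\qquad\text{for all } l\ge1 .
\end{equation}
The Gaussian and logistic densities are regular.

Links have weights $w_{ii'}=w_{i'i}\ge0$, and every customer has the same total weight $W$. Let $\omega_i=1$ if $i$ buys and $\omega_i=0$ otherwise. At price $p$, customer $i$ wants to buy if and only if
\begin{equation}
\label{eq:surplus}
x_i+\frac jW\sum_{i'}w_{ii'}\omega_{i'}-\hat p\ \ge\ 0,\qquad \hat p\equiv p-h .
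\end{equation}
Here $j$ is the strength of the social influence. The model of \cite{GNPS} is the case of the complete graph.

Start with everybody buying, and let customers quit as long as someone wants to. The limit is the largest Nash equilibrium, which is also the Pareto optimal one. The {\it demand} $\eta(\hat p)$ is the density of buyers in this equilibrium. In the variables $2\omega_i-1$, (\ref{eq:surplus}) describes a zero temperature RFIM with couplings $jw_{ii'}/2W$ in the uniform field $j/2-\hat p$, and $2\eta-1$ is the descending branch of its hysteresis loop.

\subsection{A network of villages}
We write three-dimensional space and the face centered cubic lattice as
\[
V=\{z\in\mathbb R^4: z_1+z_2+z_3+z_4=0\},\qquad \Lambda=V\cap\mathbb Z^4,
\]
with the norm $\|z\|=\sum_a (z_a)_+=\frac12\sum_a|z_a|$. Fix an integer $K$. Let $\mathcal U$ be the set of quadruples $(v^1,\dots,v^4)$ of vectors of $\Lambda$ such that $\|v^a\|\le K$ and $v^a_a>0$ for each $a$. We say that $z\in\Lambda$ is {\it surrounded} by a set if that set contains $z+v^1,\dots,z+v^4$ for some quadruple of $\mathcal U$.

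Each point $z$ of $\Lambda$ is a {\it village} of $m=41|\mathcal U|$ customers: one {\it lookout} and twenty couples for each quadruple. The weight of a link is the sum of the following contributions:
\begin{itemize}
\item $5$ between any two members of a village;
\item $1/m$, for each $a$, between the lookout of $(v^1,\dots,v^4)$ in village $z$ and every member of village $z+v^a$;
\item $4$ between the two members of a couple.
\end{itemize}
This is the network $\mathcal N_K$. Every customer receives a total weight $4/41$ from the lookouts who watch her village. The links within couples make all total weights equal to $W=5(m-1)+4+4/41$. The network is invariant under translations by $\Lambda$ and under permutations of the four coordinates.

Roughly speaking, at the prices of interest a village buys or quits as a whole, and it quits when it is surrounded by villages that have quit.

\subsection{A jump with a bounded slope}
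Let $g=j/W$, and let $\eps=\Prob(|x_i|>g/4)$ be the fraction of atypical customers. Since the variance is finite, $j^2\eps\to0$ as $j\to\infty$. For Gaussian or logistic IWP, $\eps$ decreases at least exponentially in $j$.

\begin{theorem}
\label{th:demand}
Fix an integer $q\ge1$, and let $K$ be large enough in terms of $q$. For every regular $f$ there are constants $C$ and $j_0$ with the following property. For each $j\ge j_0$, the demand on $\mathcal N_K$ has a critical value $\hat p_c\in[j-\frac72g,\,j-\frac52g]$ such that:
\begin{enumerate}
\item[(i)] $\eta$ is of class $C^q$ on $(-\infty,\hat p_c]$, end point included, and on this interval
\[
\eta\ge1-C\eps,\qquad |\eta^{(l)}|\le C\sqrt\eps\quad(1\le l\le q);
\]
\item[(ii)] $\eta(\hat p)\le C\eps$ for every $\hat p>\hat p_c$.
\end{enumerate}
\end{theorem}

\subsection{Main steps of the analysis}
Villages that have quit tend to form tetrahedra, and two overlapping tetrahedra fill almost all of the smallest one that contains both. Unusually loyal customers do not prevent this, because in three dimensions the wave of defections can go around them.

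At each length scale we consider the probability that a tetrahedron of quitters {\it leaks}, that is, causes a long chain of defections well beyond its faces. If this probability is below a small constant $\delta$ at every scale, large clusters of quitters are very rare, and (i) follows. If it exceeds $\delta$ at some scale, a large face has many independent chances to grow a protrusion, each of which advances the whole face, and (ii) follows. The first condition is closed in $\hat p$, so it still holds at $\hat p_c$. We never need to know $\hat p_c$ or its critical exponents.

The main difficulty is that a leak could be a string of small droplets joined by thin necks, which would advance no face. We exclude this by an induction on scales, using the fact that two disjoint tetrahedra of the same orientation can be close to each other at one place only.

The extraction of droplets of a prescribed size is due to Aizenman and Lebowitz \cite{AL}. The decomposition of rare sites into isolated groups of increasing size follows \cite{Gacs,DRS}; see also \cite{BBMS}. The role of the third dimension in bypassing obstacles was established, for another model and by another method, by Gravner and Holroyd \cite{GH}.

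\section{The Supply: Monopoly Pricing}
\label{sec:supply}
The seller expects the customers to coordinate on the largest equilibrium, and maximizes the profit $\pi(p)=p\,\eta(p-h)$.

\subsection{Mean field markets leave a margin}
We first extend the observation of \cite{GNPS} to populations made of several groups. Customers with different roles are thus not enough to remove the margin.

\begin{proposition}
\label{pr:mf}
Let $f$ be continuous and positive, with cumulative distribution $F$. Consider finitely many groups of positive sizes, whose demands are the largest solution of $\eta_l=1-F(\hat p-\sum_{l'}j_{ll'}\eta_{l'})$, with $j_{ll'}\ge0$. At any jump of the total demand, the left derivative is $-\infty$. Hence a positive price at which the demand jumps is never optimal.
\end{proposition}

\begin{proof}
The largest solution is nonincreasing in $\hat p$. It is left continuous, since a limit of solutions is a solution. Let $f_l>0$ be the value of $f$ at the argument of $F$ in the $l$-th equation, and let $\mathsf J=(f_lj_{ll'})$. If $1$ is not an eigenvalue of $\mathsf J$, the implicit function theorem continues the solution to larger $\hat p$, and there is no jump. So at a jump $\mathsf J$ has spectral radius at least $1$. If the left difference quotients were bounded along a sequence, a limit point $-v$ would satisfy $v\ge0$ and $v=\mathsf Jv+(f_l)$. Multiplying by a nonnegative left Perron vector of $\mathsf J$ gives a contradiction.
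\end{proof}

\subsection{Pricing at the critical value}

\begin{theorem}
\label{th:price}
In the setting of Theorem~\ref{th:demand}, let $p_c=h+\hat p_c$. There is a constant $C_1$ such that, for all large $j$, the critical price $p_c$ is the unique maximizer of the profit whenever
\begin{equation}
\label{eq:window}
C_1\sqrt\eps\ \le\ p_c\ \le\ \frac1{C_1\sqrt\eps}.
\end{equation}
For any fixed $h$, (\ref{eq:window}) holds for all large $j$. At the price $p_c$ there is also a Nash equilibrium with demand at most $m\eps$.
\end{theorem}

\begin{proof}
We allow $C$ to increase from line to line, and take $C_1$ large compared with it. On $[0,p_c]$ we have $\pi'=\eta+p\eta'\ge1-C\eps-C/C_1>0$. Negative prices yield no positive profit.

Consider a price $p_c+u$ with $u>0$, at which $\eta\le C\eps$. If $u\ge7g$, every buyer has $x_i\ge u/2$. Then $\eta\le4/u^2$, and the geometric mean of the two bounds gives $u\eta\le C\sqrt\eps$. If $u<7g$ the same bound holds, because $g\sqrt\eps\le4$. Therefore
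\[
\pi(p_c+u)\le C\eps\,p_c+C\sqrt\eps\le p_c/2<\pi(p_c).
\]
For fixed $h$, $p_c$ is of order $j$ and $j\sqrt\eps\to0$, which gives (\ref{eq:window}).

Finally, start with nobody buying and let customers join. This leads to the smallest equilibrium. Since $\hat p_c\ge j-\frac72g$, nobody is willing to be the first buyer in a village where all $x_i\le g/4$. The other villages have density at most $m\eps$.
\end{proof}

In the supply phase diagram $(j,h)$, the margin thus vanishes on a whole region. For Gaussian or logistic IWP this region starts exponentially close to the null price line $h=-\hat p_c$, and extends to exponentially large $h$.

\section{Discussion: a collapse without warning}
\label{sec:discussion}
In the region (\ref{eq:window}) the curse of coordination takes its extreme form. In mean field, the mean IWP has to drop by some positive amount before the high demand disappears. Here any unanticipated drop, however small, leaves the seller with a fraction $O(\eps)$ of the market. No parameter has been tuned to a critical value: the seller's own optimization brings the market there.

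The result also bears on Becker's puzzle. At a smooth optimum with nonnegative cost, a monopolist faces an elasticity of at least one. Here the slope of the demand is $O(\sqrt\eps)$ at all prices up to the optimal one. An observer who estimated it from past sales would conclude, for large $j$, that the price is far too low. Yet the seller is risk neutral, fully informed, and maximizes his profit. Moreover, $\hat p_c$ does not depend on the unit cost, so the posted price does not react to a change of cost as long as (\ref{eq:window}) holds.

The mean field seller can notice the approach of the critical price through the growing sensitivity of his customers. On $\mathcal N_K$ the first $q$ derivatives of the demand remain small, and this signal is absent.

\section{Conclusion}
\label{sec:conclusion}
The gap between the optimal and the critical price found in \cite{GNPS} can close when interactions are local. We proved this for an infinite population with strong social influence, on a periodic three-dimensional network where the demand jumps with a bounded slope.

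The network was chosen to make the proof possible, and the values of $K$ and $j_0$ that it requires are very large. The proof uses only the range of the links, their symmetries, and the four rules (R1)--(R4) below, which come from strict inequalities. The results therefore persist under small changes of the weights that preserve the range, the symmetries and the equality of total weights. The arguments of \cite{NBT} suggest the same behaviour on the cubic lattice with nearest neighbour links, but we have no proof for that case.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix: proof of Theorem~\ref{th:demand}}

\subsection{Conventions}

\paragraph{Constants.}
Let $A=1000$, and let $\lambda$ be a large absolute integer. The symbol $C_0$ denotes absolute constants, which may involve $\lambda$. We then choose, in this order: $\delta>0$ small in terms of $q$; an integer $M$ large in terms of $\delta$; $\theta\le1/100$ small in terms of $M$; any $K\ge100/\theta^3$; and finally $j$ large, so that $\eps$ is small. Constants $C$ may depend on $f$ and on all these choices except $j$. They never depend on $\hat p$ or on the scale. The scales are $r_k=K\lambda^k$, $k\ge0$.

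\paragraph{Tetrahedra.}
$B(z,r)$ is a closed ball of $V$. Every point of $V$ is within distance $1$ of a village, and any partial sum of the coordinates of $z$ is at most $\|z\|$ in absolute value. A {\it tetrahedron} is a set
\[
T=T(b)=\{z\in V: z_a\le b_a\text{ for all }a\},\qquad b\in\mathbb R^4,
\]
and its {\it size} is $|T|=\sum_ab_a$. It is nonempty when $|T|\ge0$. In that case it has diameter $|T|$, it contains a ball of radius $|T|/4$, and $\dist(z,T)=\sum_a(z_a-b_a)_+$, a sum with at most three nonzero terms. We obtain $T^{\pm t}$ by adding $\pm t$ to every $b_a$. In particular $\{z\}^{+t}$ has size $4t$ and contains $B(z,t)$.

The {\it hull} $\hull X$ of a compact set is the smallest tetrahedron containing it. Its size lies between $\diam X$ and $4\diam X$, and $|\hull{\{z,z'\}}|=\|z-z'\|$. The intersection and the hull of two tetrahedra correspond to the coordinatewise minimum and maximum of their vectors $b$. Hence
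\begin{equation}
\label{eq:subadd}
|\hull{T\cup T'}|\le|T|+|T'|+\dist(T,T').
\end{equation}

\paragraph{Local rules.}
Put $s=(j-\hat p)/g$. Given the set $Q$ of customers who have quit, customer $i$ wants to quit if and only if
\[
\sum_{i'\in Q}w_{ii'}>s+x_i/g .
\]
A village is {\it touched} if one of its members is in $Q$, and {\it lost} if all are. $Q$ is {\it stable} at a village if no member outside $Q$ wants to quit. A village is {\it stubborn} if some member has $x_i>g/4$, and {\it fickle} if some member has $x_i<-g/4$. Each has probability at most $m\eps$. The weights give the following rules.
\begin{itemize}
\item[(R1)] Let $s\le7/2$, and let $Q$ be stable at a village which is not stubborn. If the village is touched, or surrounded by lost villages, it is lost ($5$ and $4$ exceed $15/4$).
\item[(R2)] Let $s\ge5/2$. In a village which is not fickle, nobody wants to quit unless one of her neighbours has quit.
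\item[(R3)] Let $s=7/2$. In an untouched village which is not fickle, nobody wants to quit unless the village is surrounded by touched villages ($3+4/41<13/4$).
\item[(R4)] Let $s=5/2$. If $z$ is not stubborn and $z+(1,1,1,-3)$ is lost, some lookout of $z$ wants to quit ($3>11/4$).
\end{itemize}

\paragraph{Generated sets.}
A set of villages is {\it $K$-connected} if it is connected by steps of length at most $K$. Its maximal $K$-connected subsets are its {\it components}. Geometric terms applied to a set of customers refer to their villages.

A finite set $Q$ of customers is {\it generated from} $Z\subset V$ if its members living outside $Z$ can be ordered so that each wants to quit once her predecessors and all the inhabitants of $Z$ have quit. Each component of $Q$ is then generated from the villages of $Z$ within distance $K$ of it. Add the members of $Q$ one at a time, those in $Z$ first, and stop when a component first has diameter at least $r>0$. As in \cite{AL}, this proves:
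\begin{itemize}
\item[(AL)] A $K$-connected set generated from $Z$, of diameter at least $r$, contains such a set with diameter in $[r,2r+2K]$.
\end{itemize}
The set $Q_\infty$ of non-buyers in the largest equilibrium is the union of all the sets generated from $\emptyset$. It is stable everywhere.

In Sections~\ref{app:moves} to \ref{app:collapse} we assume $5/2\le s\le7/2$.

\subsection{Going around stubborn villages}
\label{app:moves}
Let $t_0=K$ and $t_{n+1}=(10^4/\theta)^{n+1}t_n$. Let $S_0$ be the set of stubborn villages, and
\[
S_{n+1}=\{z\in S_n:\ 40t_n<\|z-z'\|\le16t_{n+1}\text{ for some }z'\in S_n\}.
\]
For $n\ge1$ the event $z\in S_n$ depends only on the villages within $20t_n$ of $z$. Hence $\Prob(0\in S_{n+1})\le C_0t_{n+1}^3\Prob(0\in S_n)^2$ for all $n\ge0$. Since $\sum_n2^{-n}\log t_n<\infty$, this gives $\Prob(0\in S_n)\le(C\eps)^{2^n}$, and so
\begin{equation}
\label{eq:sparse}
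\sum_{n\ge0}t_{n+1}^3\,\Prob(0\in S_n)\le C\eps .
\end{equation}
Given $t$, define $n$ by $t_n\le t<t_{n+1}$, with $n=0$ for all $t<t_1$. A set is {\it $t$-clear} if no point of $S_n$ lies within $4t$ of it. This depends only on the villages within $24t$ of the set. By (\ref{eq:sparse}), uniformly in $t$,
\begin{equation}
\label{eq:clear}
\Prob(\text{a given ball of radius at most }10t/\theta\text{ is not $t$-clear})\le C\eps .
\end{equation}
We write $e_1,\dots,e_4$ for the standard basis of $\mathbb R^4$.

\begin{lemma}
\label{le:move}
Let $z$ belong to a component $Y$ of the set of villages that are not lost. Assume either that $n=0$ and $t\ge100/\theta^2$, or that $n\ge1$, $t\ge t_n$ and $\diam Y\ge t_n$. Assume that $Q$ is stable in $B(z,4t)$ and that this ball contains no point of $S_n$. Then for any distinct indices $a,a',c$ there are $z'\in Y$ and $\mu\in[0,1]$ such that
\[
\big\|z'-z-t\,\big(e_c-\mu e_a-(1-\mu)e_{a'}\big)\big\|\le\theta t .
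\]
\end{lemma}

We call the passage from $z$ to $z'$ a {\it move} of length $t$ and type $(a,a';c)$, and the left-hand side its error. When moves of one type are concatenated, lengths add and errors at most add.

\begin{proof}
We prove the bound with $\theta_n$ in place of $\theta$, where $\theta_0=\theta/2$ and $\theta_{n+1}=\theta_n+1000\,t_n/t_{n+1}$. All these numbers are less than $\theta$.

Let $n=0$ and $\tau=\lceil12/\theta\rceil$. The vector $v=\tau(e_c-e_a)+(1,1,1,1)-4e_a$ has norm $\tau+3\le K$, and all its coordinates except the $a$-th are positive. Define $v'$ likewise with $a'$. By (R1), $z+v$ and $z+v'$ are not both lost. This gives a move of length $\tau$ and error $3$. Repeating it $\lfloor t/\tau\rfloor$ times gives a move of length $t$ with error at most $3t/\tau+\tau\le\theta t/2$.

Now pass from $n$ to $n+1$. By concatenation we may assume $t_{n+1}\le t\le2t_{n+1}$. The points of $S_n$ in $B(z,4t)$, if any, lie within $40t_n$ of a single point $o$. So moves of length $t_n$, with error at most $\theta_nt_n$, are available from all points of $Y\cap B(z,2t)$ farther than $44t_n$ from $o$. We make $\lfloor t/t_n\rfloor$ such moves of type $(a,a';c)$, and insert the following detour the first time we are within $200t_n$ of $o$.

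First jump to a point $y\in Y$ with $200t_n<\|y-o\|\le201t_n$. It exists because $Y$ is $K$-connected with diameter at least $t_{n+1}$. Let $c'$ be the fourth index, and put $\beta(y)=(y-o)_c-(y-o)_{c'}$. Make $300$ moves of length $t_n$, of type $(a,a';c)$ if $\beta(y)\ge0$ and of type $(a,a';c')$ otherwise. After $l$ of them the distance to $o$ is at least $(200-1.01\,l)t_n$. It is also at least $|\beta|/2\ge0.49\,l\,t_n$. So it exceeds $44t_n$, and all these moves are available.

At the end of the detour, the sum of the coordinates $a$ and $a'$, measured from $o$, is at most $(201-297)t_n$. It keeps decreasing afterwards, so all the remaining moves are available too. The detour and the rounding of $t/t_n$ add less than $1000\,t_n$ to the error, and we never leave $B(z,2t)$.
\end{proof}

\subsection{Solid regions}
A village is {\it exposed} if it belongs to an infinite component of the set of villages that are not lost. A subset of $V$ is {\it solid} if it contains no exposed village.

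\begin{lemma}
\label{le:merge}
Let $\ell\ge100/\theta^3$. Let $T,T'$ be solid tetrahedra of sizes at most $\ell$, with $|T\cap T'|\ge24\theta\ell$. Assume that $H=\hull{T\cup T'}$ is $\theta\ell$-clear, and that $Q$ is stable within $4\theta\ell$ of $H$. Then $H^{-5\theta\ell}$ is solid.
\end{lemma}

\begin{proof}
Put $t=\theta\ell$, $T=T(b)$, $T'=T(b')$, and let $b^-,b^+$ be the minimum and maximum of $b,b'$. Define
\[
\Phi(z)=\sum_{d=1}^4(z_d-b^-_d+2t)_+,\qquad \Psi(z)=\max_d\,(z_d-b_d^+).
\]
On $H$ we have $\Phi\le|T|+|T'|-2|T\cap T'|+8t\le2\ell$.

Let $z\in H$ be exposed. Since $z\notin T$, some $a$ has $b_a<z_a\le b'_a$. Since $z\notin T'$, some $a'\ne a$ has $b'_{a'}<z_{a'}\le b_{a'}$. Since $\sum_d(b_d^--z_d)\ge24t$, a third index $c$ has $z_c\le b^-_c-6t$. A move of length $t$ and type $(a,a';c)$ leads to an exposed village $z'$ with
\[
\Phi(z')\le\Phi(z)-t/2,\qquad \Psi(z')\le\max\{\Psi(z),-5t\}+\theta t .
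\]
If we start with $\Psi\le-5t$, we can make $\lfloor4/\theta\rfloor+1$ such moves without leaving $H$. This makes $\Phi$ negative, which is impossible.
\end{proof}

Let $D_\rho=\{z\in V:\{z\}^{+\rho}\text{ is solid}\}$. We say that a set is {\it clear at level $k$} if it is $5\theta r_{k+1}$-clear.

\begin{lemma}
\label{le:hull}
Let $Q$ be stable in a ball $B$ which is clear at level $k$, and let $r_k/400\le\rho\le r_k/100$. Let $X\subset D_\rho$ be a compact connected subset of $V$, of diameter at most $r_{k+1}$, at distance at least $6r_{k+1}$ from the complement of $B$. Then $\hull X\subset D_{\rho/2}$.
\end{lemma}

\begin{proof}
Choose a $\rho/8$-net $z_1,\dots,z_N$ of $X$, with $N\le C_0$. As $X$ is connected, we can order it so that each point after the first is within $\rho/4$ of an earlier one. Let $\ell=5r_{k+1}$. Since $\theta$ is small, $5N\theta\ell\le\rho/8$.

We claim that $\hull{\{z_1,\dots,z_n\}}^{+(\rho-5n\theta\ell)}$ is solid for each $n$. This holds for $n=1$. The intersection of this tetrahedron with $\{z_{n+1}\}^{+\rho}$ contains $\{z_{n+1}\}^{+\rho/2}$, whose size is $2\rho\ge24\theta\ell$. So Lemma~\ref{le:merge} carries the claim from $n$ to $n+1$. For $n=N$ the tetrahedron contains $\hull X^{+\rho/2}$.
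\end{proof}

\begin{lemma}
\label{le:thicken}
Let $\gamma$ be a continuous path of diameter at least $r$. Suppose that $H^{-r/100}$ is solid whenever $H$ is the hull of an arc of $\gamma$ and $|H|\le r/2$. Then $D_{r/100}$ contains a path whose two ends are within $r$ of the respective ends of $\gamma$.
\end{lemma}

\begin{proof}
Cut $\gamma$ into consecutive arcs $\gamma_n$ with hulls of size $r/4$, and drop the smaller remainder. The hull $H_n$ of $\gamma_n\cup\gamma_{n+1}$ has size at most $r/2$, so the convex set $H_n^{-r/50}$ lies in $D_{r/100}$. This set and the next one both contain $\hull{\gamma_{n+1}}^{-r/50}$, which is not empty. Their union over $n$ contains the required path.
\end{proof}

\subsection{Large clusters of quitters are thick}
A {\it $k$-excursion} from a set is a $K$-connected set of villages, of diameter at least $Ar_k$, at distance at least $Ar_k$ from that set. A ball contains a {\it $k$-leak} if, for some tetrahedron $T$ (possibly empty), some set of customers living in the ball is generated from $T$ and its villages include a $k$-excursion from $T$. This event depends only on the customers of the ball. Define
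\[
\delta_k=\Prob\big(B(0,20r_{k+1})\text{ contains a $k$-leak}\big).
\]
We shall use the following remark. Let $T_1,T_2,\dots$ be finitely many tetrahedra at mutual distances greater than $10Ar_k$.
\begin{itemize}
\item[(E)] A $K$-connected set containing no $k$-excursion from $\bigcup_lT_l$ either has diameter less than $Ar_k$, or lies within $3Ar_k$ of a single $T_l$.
\end{itemize}
Indeed, its points at distance at least $Ar_k$ from $\bigcup_lT_l$ form components of diameter less than $Ar_k$. Such a component is either the whole set, or within $K$ of a point at distance less than $Ar_k$.

A {\it $0$-defect} is a stubborn or fickle village. A village $z$ is a {\it $(k+1)$-defect} if the ball $B(z,10r_{k+1})$ contains two $k$-defects more than $30r_k$ apart, or is not clear at level $k$, or contains a $k$-leak. By induction, whether $z$ is a $k$-defect depends only on the villages within $11r_k$ of $z$.

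\begin{lemma}
\label{le:thick}
Let $Z\subset V$ be a closed set containing all $k$-defects. Let $Q$ be generated from $Z$ and stable outside $Z$. Let $y$ be a touched village with $\dist(y,Z)>20r_k$, whose component $Y$ of touched villages has diameter at least $r_k$. Then $D_{r_k/100}$ contains a path from $B(y,3r_k)$ to a point within $20r_k$ of $Z$.
\end{lemma}

\begin{proof}
{\it The case $k=0$.} By (R2), a chain of touched villages with steps at most $K$ leads from $y$ to within $K$ of $Z$. Join them by segments, and stop this path when its distance to $Z$ is $19K$. Rule (R1) applies to all the villages within $K$ of the path. In particular the ends of its segments are lost.

Let $H$ be the hull of one full segment, so that $|H|\le K$. Every village of $H^{-1}$ is surrounded by the two ends, hence lost. If $|H|\ge8$, each point of the segment is within $6$ of $H^{-2}$, and so within $7$ of a lost village. The last conclusion also holds if $|H|\le7$. Now let $H$ be the hull of any arc of the path, with $|H|\le K/2$. Each village of $H^{-8}$ is surrounded by lost villages lying within $7$ of the four extreme points of the arc. So $H^{-8}$ is solid, and Lemma~\ref{le:thicken} with $r=K$ concludes.

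\medskip\noindent
{\it From $k$ to $k+1$.} Write $r=r_k$, $R=r_{k+1}$ and $\rho=r/100$. If a village $z$ is farther than $16R$ from $Z$, it is not a $(k+1)$-defect. Then $B(z,10R)$ is clear at level $k$, and $Q$ is stable in it. We use Lemma~\ref{le:hull} only in such balls.

Let $\mathcal A$ be the set of points that can be joined, by a path in $D_{\rho/4}$, to a point within $17R$ of $Z$. It suffices to show that $\mathcal A$ meets $B(y,2R)$. Indeed, the corresponding path, stopped at distance $17R$ from $Z$, has diameter at least $R$. By Lemma~\ref{le:hull} it satisfies the hypothesis of Lemma~\ref{le:thicken} at scale $R$, which gives the result. So we assume that $\mathcal A$ misses $B(y,2R)$, and derive a contradiction.

\smallskip\noindent
{\it Step 1: a large cluster which is not anchored.}
A {\it tail} of $u\in Y$ is a path in $D_\rho$, of diameter $R/200$, starting within $3r$ of $u$. A tail is either contained in $\mathcal A$ or disjoint from it. Let $Z'$ be the union of $Z$ and the $k$-defects. By the induction hypothesis for $Z'$, and since $\lambda$ is large, every $u\in Y$ with $\dist(u,Z')\ge R/150$ has a tail.

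Call $u\in Y$ {\it anchored} if $\dist(u,Z)\le16R$ or if $u$ has a tail in $\mathcal A$. No village within $R$ of $y$ is anchored. Hence the part of $Q$ living in the unanchored villages of $Y$ has a component of diameter at least $R/2$. This part is generated from the anchored villages. By (AL) it contains a $K$-connected set $X$, with diameter in $[R/2,R+2K]$, which is generated from the set $\partial$ of anchored villages within $K$ of $X$.

Fix a village $z$ of $X$. Then $\dist(z,Z)>16R$, and $X$ and $\partial$ lie in $B(z,2R)$. The $k$-defects of $B(z,10R)$ lie within $30r$ of a single point $o$.

\smallskip\noindent
{\it Step 2: $\partial$ is covered by a few small tetrahedra.}
Let $u\in\partial$ be farther than $R/100$ from $o$, and let $u^\circ$ be a village of $X$ within $K$ of $u$. Both have tails. The village $u$ has a tail in $\mathcal A$: if $\dist(u,Z)\le16R$, all its tails lie in $\mathcal A$. The tails of $u^\circ$ miss $\mathcal A$. Let $H_u$ and $H_u^\circ$ be the hulls of two such tails. They lie in $B(z,3R)$, come within $4r$ of $u$, and have sizes between $R/200$ and $R/50$. By Lemma~\ref{le:hull} they lie in $D_{\rho/2}$.

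Fix an $R/800$-net of $B(z,3R)$ with at most $N_0$ points, where $N_0$ is an absolute constant independent of $\lambda$. Label $u$ by a net point in $H_u$ and a net point in $H^\circ_u$. Suppose that $u$ and $v$ have the same label. Then $H_u\cup H_v$ and $H^\circ_u\cup H^\circ_v$ are connected, so their hulls lie in $D_{\rho/4}$ by Lemma~\ref{le:hull}. These hulls are convex, so the first lies in $\mathcal A$ and the second misses it. But both come within $4r$ of $u$ and of $v$, so both contain $\hull{\{u,v\}}^{-4r}$. This set must be empty, which means that $\|u-v\|<16r$.

Thus $\partial$ is covered by $\{o\}^{+R/100}$ and at most $N_0^2$ tetrahedra of size $64r$. As long as two of these tetrahedra are within $10Ar$ of each other, replace them by their hull. We end with tetrahedra $T_l$ that cover $\partial$ and are more than $10Ar$ apart. By (\ref{eq:subadd}), their sizes are at most $R/25+N_0^2(64+10A)r\le R/10$.

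\smallskip\noindent
{\it Step 3: one of them leaks.}
The set $X$ is generated from $\bigcup_lT_l$. Its diameter exceeds $R/10+6Ar$, so by (E) it contains a $k$-excursion from $\bigcup_lT_l$. Add its members one at a time, and stop when such an excursion first appears. Let $u$ be the village of the last customer added, and $X'$ her component, which contains the excursion. All the earlier components satisfy the conclusion of (E). Therefore, if $X'$ comes within $K$ of $T_l$, then $\dist(u,T_l)\le4Ar$. This can hold for at most one $l$. So $X'$ is generated from a single tetrahedron, possibly empty, and it is a $k$-leak in $B(z,10R)$. This contradicts the fact that $z$ is not a $(k+1)$-defect.
\end{proof}

\subsection{Frequent leaks imply the collapse}
\label{app:collapse}

\begin{lemma}
\label{le:collapse}
If $5/2\le s\le7/2$ and $\delta_k>\delta$ for some $k$, then $\eta\le C\eps$.
\end{lemma}

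\begin{proof}
Take the smallest such $k$, and write $r=r_k$, $R=r_{k+1}$.

\smallskip\noindent
{\it Step 1: defects are rare.}
Let $d_l$ be the probability that $B(0,r_l)$ contains an $l$-defect. Cover a ball of radius $30r_{l+1}$ by at most $C_0$ balls of radius $r_l$ centered at villages. By independence, it contains two $l$-defects more than $30r_l$ apart with probability at most $C_0d_l^2$. With (\ref{eq:clear}), this gives
\[
d_0\le C\eps,\qquad d_{l+1}\le C_0d_l^2+C\eps+\delta_l .
\]
Since $\delta$ and then $\eps$ are small, $d_l\le2\delta$ for all $l\le k$. Let $B=B(0,30R)$. With probability at least $\delta-4C_0\delta^2-C\eps\ge\delta/2$, there is a $k$-leak in $B(0,20R)$, the ball $B$ is clear at level $k$, and the $k$-defects of $B$ lie within $30r$ of one point $o$.

\smallskip\noindent
{\it Step 2: a leak produces a solid protrusion.}
On this event, intersect the tetrahedron of the leak with $\{0\}^{+21R}$. If the result is not empty, round its four bounds $b_a$ up to multiples of $r$. Call the outcome $T$. The leak is still generated from $T$, and its excursion is at distance at least $997r$ from $T$. Let $Q_T$ consist of the inhabitants of $T$ and of the largest set of customers of $B$ generated from $T$. It is stable in $B$.

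Some village $y$ of the excursion is at least $500r$ from $o$. Apply Lemma~\ref{le:thick} to $Q_T$ and $y$, with $Z$ the union of $T$, the $k$-defects and the closure of $V\setminus B$. We find a path in $D_{r/100}$, of diameter $20r$, starting within $3r$ of $y$. Its hull is solid by Lemma~\ref{le:hull}, and lies in $B(y,83r)$. It contains a tetrahedron $T'=T(b')$ of size $16r$, with $b'\in r\mathbb Z^4$ and all $|b'_a|\le21R$. If $T$ is not empty, then $\dist(T',T)\ge900r$, and so
\begin{equation}
\label{eq:ahead}
b'_a\ge b_a+8r\quad\text{for some }a .
\end{equation}
There are at most $C_0$ possible pairs $(T,T')$. Hence for one fixed pair with these properties, the event
\[
G=\{T'\text{ is solid for }Q_T\}
\]
has probability at least $\delta/C_0$. It depends only on the $x_i$ in $B$, and it is decreasing in them.

From now on solidity refers to $Q_\infty$. We claim that {\it if $G$ occurs and $T$ is solid, then $T'$ is solid}. Add to $Q_\infty$ the inhabitants of all the villages that are not exposed. The resulting set is still stable everywhere, because a village within $K$ of an exposed one is either lost or exposed. It contains the inhabitants of $T$, hence it contains $Q_T$. So the villages exposed for $Q_\infty$ are exposed for $Q_T$, which proves the claim.

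\smallskip\noindent
{\it Step 3: large solid tetrahedra grow.}
For $z\in r\Lambda$ let $T_z=\{z\}^{+Mr}$, where $M\ge50\lambda$. Fix an index $a$. By permutation symmetry we may assume that (\ref{eq:ahead}) holds for this $a$, unless $T$ is empty. Translate $T$, $T'$ and $G$ by $z+u$, where $u\in\Lambda$ satisfies
\[
u_a=(M+8)r-b'_a,\qquad u_c\le0\quad(c\ne a).
\]
The translate of $T$ lies in $T_z$. The translate of $T'$ has its $a$-th bound equal to $z_a+(M+8)r$, and its other bounds at most $z_c+Mr/2$. The vectors $u$ fill a lattice triangle of side $u_a\in[Mr/2,2Mr]$. We can therefore select at least $M/C_0$ of them at mutual distances greater than $60R$. The corresponding translates of $G$ are independent.

We say that $z$ {\it conducts} if one of the selected translates of $G$ occurs for each of the four indices $a$, and if $B(z,5Mr)$ is $5\theta Mr$-clear. This is a decreasing event that depends on the villages within $6Mr$ of $z$. It fails with probability at most $4e^{-\delta M/C_0}+C\eps$.

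Suppose that $z$ conducts and $T_z$ is solid. By Step 2 we get four solid tetrahedra of size $16r$, each protruding by $8r$ through one face of $T_z$. Merge them with $T_z$ one after the other, using Lemma~\ref{le:merge} with $\ell=5Mr$. The total loss on each face is at most $100\theta Mr\le r$, so each overlap has size at least $7r\ge24\theta\ell$. Hence $T_z^{+7r}$ is solid. In particular $T_{z'}$ is solid for every $z'\in r\Lambda$ at distance $r$ from $z$.

\smallskip\noindent
{\it Step 4: they invade the whole market.}
Tile $V$ by closed parallelepipeds with vertices in $Mr\Lambda$ and edges $Mr(e_a-e_4)$, $a=1,2,3$. A tile is {\it good} if its $(M+1)^3$ points of $r\Lambda$ all conduct. The range of dependence between tiles is an absolute constant. The probability of being good is as close to $1$ as we wish, uniformly in $k$, once $M$ is large and then $\eps$ small. By \cite{LSS}, good tiles dominate independent site percolation on $\mathbb Z^3$ with density close to $1$. By the standard Peierls argument (see e.g.\ \cite{Grimmett}), they almost surely have a unique infinite cluster, and its complement has only finite clusters even when tiles sharing just a vertex count as adjacent.

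Consider the event that a given tile containing $0$ lies in the infinite cluster, and the event that all the inhabitants of $T_0=\{0\}^{+Mr}$ have $x_i<-4g$. Both are decreasing and have positive probability. By Harris' inequality, so does their intersection. On it, $T_0$ is solid, and by Step 3 so is every tile of the infinite cluster. An infinite $K$-connected set cannot avoid these tiles, so no village is exposed. By ergodicity, almost surely no village is exposed.

Finally, by (\ref{eq:sparse}), with probability at least $1-C\eps$ the ball $B(0,8t_{n+1})$ misses $S_n$ for every $n$. On this event, suppose that the village $0$ is not lost. Lemma~\ref{le:move} with $t=2t_{n+1}$ shows, by induction on $n$, that its component has diameter at least $t_{n+1}$ for every $n$. It is then exposed. Hence $\eta\le\Prob(0\text{ is not lost})\le C\eps$.
\end{proof}

\subsection{The critical price}
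Each $\delta_k$ is the probability of a decreasing event of finitely many variables $x_i-\hat p$. It is therefore continuous and nondecreasing in $\hat p$.

Let $s=5/2$. With probability at least $1-C\eps$, none of the villages $-l(1,1,1,-3)$, $1\le l\le AK$, is stubborn. By (R4) and (R1) their inhabitants are then generated from $T=\{0\}$, and form a $0$-leak. So $\delta_0>\delta$.

Let $s=7/2$. We use the following result \cite[Theorem 2.1]{BBMS}. Take a finite family of finite nonempty subsets of $\mathbb Z^d\setminus\{0\}$, called rules. Infect sites independently with probability $\alpha$, and then keep infecting any site $z$ for which the translate by $z$ of some rule is entirely infected. A direction $\nu$ is {\it stable} if no rule lies in $\{v:v\cdot\nu<0\}$. If every hemisphere contains a nonempty open set of stable directions, then the origin is eventually infected with probability $O(\alpha^{2/3})$.

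We apply this to the rules $\{v^1,\dots,v^4\}$ given by $\mathcal U$, identifying $\Lambda$ linearly with $\mathbb Z^3$. Since $v^a_a\ge1$, all directions close to the projection of $e_a$ on $V$ are stable. These four projections span $V$ and sum to zero, so every open hemisphere contains one of them. By (R3), every village touched by $Q_\infty$ is eventually infected if the fickle villages are infected initially. Thus $\eta\ge1-C\eps^{2/3}$ at $s=7/2$. By Lemma~\ref{le:collapse}, $\delta_k\le\delta$ for all $k$ at this price.

Consequently
\[
\hat p_c=\max\{\hat p:\ \delta_k\le\delta\text{ for all }k\}
\]
exists and lies in $[j-\frac72g,\,j-\frac52g)$. Lemma~\ref{le:collapse} gives $\eta\le C\eps$ on $(\hat p_c,\,j-\frac52g]$. As $\eta$ is nonincreasing, this proves part (ii) of Theorem~\ref{th:demand}.

\subsection{The high demand branch up to its end point}
Let $\hat p\le\hat p_c$, so that $s\ge5/2$ and $\delta_k\le\delta$ for all $k$. A {\it $k$-droplet} is a $K$-connected set generated from $\emptyset$, with diameter in $[r_k,4r_k]$. Let $\phi_k$ be the probability that $B(0,5r_k)$ contains a $k$-droplet. By (R2), $\phi_0\le C\eps$.

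Let $X$ be a $(k+1)$-droplet in $B(0,5r_{k+1})$. By (AL) it contains a $k$-droplet. The latter lies in $B(z,5r_k)$ for one of at most $C_0$ fixed villages $z$. Put $T=\{z\}^{+5r_k}$. The part of $X$ outside $T$ is generated from $T$, and by (E) it contains a $k$-excursion from $T$. The existence of such a set in $B(0,5r_{k+1})\setminus T$ has probability at most $\delta_k$, and is independent of the $x_i$ in $T$. Hence $\phi_{k+1}\le C_0\delta\,\phi_k$. For $\delta$ small enough in terms of $q$,
\begin{equation}
\label{eq:decay}
\phi_k\le C\eps\,\lambda^{-(6q+2)k}.
\end{equation}

Let $Q_k$ be the largest set of customers of $B(0,r_k)$ generated from $\emptyset$, and let $Q_{-1}=\emptyset$. For a customer $i$ of the village $0$,
\begin{equation}
\label{eq:series}
\Prob(i\in Q_\infty)=\sum_{k\ge0}\Prob(E_k),\qquad E_k=\{i\in Q_k\setminus Q_{k-1}\}.
\end{equation}
By (R2), $\Prob(E_0)\le C\eps$. On $E_{k+1}$ the component of $i$ in $Q_{k+1}$ leaves $B(0,r_k)$, so it contains a $k$-droplet. Thus $\Prob(E_{k+1})\le C_0\phi_k$, and the sum (\ref{eq:series}) is at most $C\eps$.

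The event $E_k$ is a fixed event of $N_k\le C\lambda^{3k}$ variables $\xi_{i'}=x_{i'}-\hat p$, whose joint density is $\prod_{i'}f(\xi_{i'}+\hat p)$. By (\ref{eq:regular}) all the derivatives of $f$ are integrable, so $\Prob(E_k)$ is a smooth function of $\hat p$. Its $l$-th derivative is a sum of $N_k^l$ terms of the form
\[
\mathbb E\Big[\mathbf 1_{E_k}\prod_{i'}\frac{f^{(l_{i'})}(x_{i'})}{f(x_{i'})}\Big],\qquad\sum_{i'}l_{i'}=l .
\]
By the Cauchy--Schwarz inequality, independence and (\ref{eq:regular}), each is at most $C\,\Prob(E_k)^{1/2}$ in absolute value. With (\ref{eq:decay}) we get, for $l\le q$,
\[
\Big|\frac{d^l}{d\hat p^{\,l}}\Prob(E_k)\Big|\le C\lambda^{3qk}\sqrt\eps\,\lambda^{-(3q+1)k}=C\sqrt\eps\,\lambda^{-k}.
\]
So the series (\ref{eq:series}) and its first $q$ derivatives converge uniformly on $(-\infty,\hat p_c]$. Since $1-\eta$ is the average of (\ref{eq:series}) over the $m$ members of the village, part (i) of Theorem~\ref{th:demand} follows. \qed

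\end{document}
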